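# Limits of Learnability for Infinite Dimensional Input: Exact Exponents and a Doubly Logarithmic Threshold for Dilated Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Okumoto & Suzuki (2022) showed that dilated convolutional neural networks (CNNs) learn functions on $[0,1]^\infty$ at polynomial rates. They assumed that the smoothness $a_i$ of coordinate $i$ is $\Omega(\log i)$, that the sorted values grow polynomially, and that the input has a bounded density. We determine how far these three assumptions can be relaxed. We compute the minimax exponent for every mixed or anisotropic smoothness sequence whose effective smoothness exceeds $(1/p-1/2)_+$, which is also their restriction, when the logarithm of each position is known up to a factor of four. One dilated CNN estimator attains all these exponents without knowing the sequence. The critical growth in the position is $\log\log i$, whereas linear estimators need $\log i$ for any polynomial rate. When the effective smoothness exceeds $1/p$, we also compute the exponent over arbitrary input distributions. For mixed smoothness, it equals the bounded-density exponent for all such sequences if and only if the summability index $\theta$ is $1$. The results concern exponents, and leave subpolynomial factors and computation aside.

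## 1 Introduction

A dilated CNN has a receptive field that grows exponentially with its depth. This makes it a natural model for long sequences in which only a few scattered entries matter. Okumoto & Suzuki (2022) gave this intuition a statistical form. They assign a smoothness $a_i$ to coordinate $i$, so that a small $a_i$ marks an important coordinate, and they obtain rates that do not depend on the dimension.

Their theorem on sparse smoothness rests on three assumptions:

- *Locality:* $a_i=\Omega(\log i)$.
- *Sparsity:* the $j$-th smallest value $a_{(j)}$ is at least $j^\alpha$ for some $\alpha>0$.
- *Design:* the input has a bounded density with respect to the product of uniform measures.

The first two were retained in later work on transformers (Takakura & Suzuki, 2023). The third is severe, since it excludes every stationary input process other than the i.i.d. uniform one. A footnote of Okumoto & Suzuki remarks that it can be omitted when $\theta=1$ and $p=\infty$.

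We replace these sufficient conditions by exact ones. The underlying principle is that using coordinate $i$ costs about $\log i$ bits, which is both the information needed to find it and the number of dilated layers needed to reach it. Our contributions are as follows. The effective smoothness is assumed to exceed $(1/p-1/2)_+$ in the first two, and $1/p$ in the third.

1. **Mixed smoothness.** Apart from the endpoint, the rate $n^{-2r/(2r+1)}$ is attainable exactly when $r<\inf_i a_i$ and
$$\big(2^{-a_i}\log^r(2i)\big)_{i\ge1}\in\ell^w,\qquad 1/w=(r+1/2-1/\theta)_+ .$$
The lower bound holds for each individual sequence, even if the learner knows its values and the rough position of each (Definition 2).

2. **Anisotropic smoothness.** The exponent is determined by $\sum_i1/a_i$ and $\liminf_i a_i/\log\log i$. For $p<2$, spatial inhomogeneity increases the cost of finding distant coordinates, and no estimator avoids this loss.

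3. **Arbitrary designs.** We find both exponents with no density assumption. For mixed smoothness, the only change is that $r$ becomes $\max\{r,1/2\}$ in the formula for $w$. For every $\theta>1$, this can destroy a polynomial rate.

**Table 1.** Exponents $r$ in the rate $n^{-2r/(2r+1)}$ for mixed smoothness with $p=\infty$, $\theta=2$ and $a_i\ge\underline a$.

| | Sparsity | Locality | Design | Exponent |
|---|---|---|---|---|
| Okumoto & Suzuki | $a_{(j)}\ge j^\alpha$ | $a_i=\Omega(\log i)$ | bounded density | $\underline a$ |
| This work | $a_{(j)}\ge b\log j$ | $a_i\ge c\log\log 2i$ | bounded density | $\min\{\underline a,\frac{bc}{b+c}\}$ |
| This work | $a_{(j)}\ge b\log j$ | $a_i\ge c\log\log 2i$ | arbitrary | $\min\{\underline a,\frac{bc}{b+c},c-\frac c{2b}\}_+$ |

## 2 Problem setting and notations

Logarithms are to base 2. Let $\mathbb N_0^\infty$ be the set of finitely supported sequences of nonnegative integers, and write $|s|=\sum_is_i$. Let $\lambda^\infty$ be the uniform product measure on $[0,1]^\infty$, with $L^p$ norms $\|\cdot\|_p$. The norm of $L^2(P)$ is $\|\cdot\|_P$. The *address length* of position $i$ is
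$$\beta_i:=\log(2i)\ge1 .$$

### 2.1 Mixed and anisotropic smoothness

Define $K_0=1$ and $K_k(z)=2\sum_{2^{k-1}\le l<2^k}\cos(2\pi lz)$ for $k\ge1$. For $s\in\mathbb N_0^\infty$, put $K_s(x)=\prod_iK_{s_i}(x_i)$. The periodic convolution $\delta_sf=K_s*f$ is the orthogonal projection onto a space $V_s$ of trigonometric polynomials of dimension $2^{|s|}$. These spaces form an orthogonal decomposition of $L^2(\lambda^\infty)$.

**Definition 1 (Smoothness classes of Okumoto & Suzuki).** Fix $1\le p,\theta\le\infty$ and $B_f>0$. For a positive sequence $a$, not necessarily monotone, define $\gamma$ and the *effective smoothness* $a^\dagger$ by
$$\text{mixed:}\quad\gamma(s)=\sum_ia_is_i,\quad a^\dagger=\inf_ia_i;$$
$$\text{anisotropic:}\quad\gamma(s)=\max_ia_is_i,\quad a^\dagger=\tilde a=\Big(\sum_ia_i^{-1}\Big)^{-1}.$$
The class $\mathcal F(a)$ consists of all $f$ such that $\|f\|_\infty\le B_f$ and $\|(2^{\gamma(s)}\|\delta_sf\|_p)_s\|_{\ell^\theta}\le1$. For a family $\mathcal A$ of sequences, let $\mathcal F(\mathcal A)=\bigcup_{a\in\mathcal A}\mathcal F(a)$.

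A learner who knows $a$ can reorder the input, and then positions play no role. To measure the cost of locating coordinates, we let the positions be known only roughly.

**Definition 2 (Rearrangements).** Let $[a]$ be the family of sequences $(a_{\Pi(i)})_i$, where $\Pi$ ranges over the permutations of $\mathbb N$ with $1/4\le\beta_{\Pi(i)}/\beta_i\le4$ for all $i$.

These rearrangements preserve the locality and sparsity assumptions of Section 1.

### 2.2 Regression problem and minimax exponent

We observe $n$ independent copies of $(X,Y)$, where $X\sim P$ and $Y=f^\circ(X)+\xi$. The noise $\xi\sim N(0,\sigma^2)$, with $\sigma>0$, is independent of $X$. We consider two families of designs:

- $\mathcal D_2$ consists of the laws whose density with respect to $\lambda^\infty$ is bounded by a fixed constant, which is at least 1.
- $\mathcal D_\infty$ consists of all laws on $[0,1]^\infty$.

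The index $q\in\{2,\infty\}$ records that $\|g\|_P\lesssim\|g\|_q$ for $P\in\mathcal D_q$ and continuous $g$. We put $v_q=(1/p-1/q)_+$.

For $q=\infty$, targets must be defined pointwise. We then keep only those $f$ with $\sum_s\|\delta_sf\|_\infty<\infty$, and identify $f$ with the sum of this series. Appendix B shows that this excludes nothing whenever our upper bound applies.

**Definition 3 (Minimax exponent).** Let
$$R_{n,q}(\mathcal A)=\inf_{\hat f}\ \sup_{P\in\mathcal D_q}\ \sup_{f^\circ\in\mathcal F(\mathcal A)}\mathrm E\|\hat f-f^\circ\|_P^2 .$$
The exponent $r_q(\mathcal A)$ is the supremum of all $r\ge0$ such that $R_{n,q}(\mathcal A)=O(n^{-2r/(2r+1)})$.

Exponent zero means that no polynomial rate is attainable.

## 3 Relation to existing work

Takakura & Suzuki (2023) extended the upper bounds of Okumoto & Suzuki to transformers. They avoid the density assumption by measuring smoothness in $L^p(P)$, which makes the class depend on the design. Nishimura & Suzuki (2024) proved minimax lower bounds under polynomial growth of $a$, allowing infinite dimensional outputs, and separated CNNs from linear estimators. In finite dimension, networks adapt to $p<2$ without loss in the exponent (Suzuki, 2019; Suzuki & Nitanda, 2021; see also Yang & Fan, 2026). Jiao & McKeague (2026) obtained nearly optimal rates for a different infinite dimensional class, in which ordered coordinates have polynomially decaying influence.

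Logarithmic growth of *ordered* smoothness is a known threshold in Hilbert space approximation. Gnewuch et al. (2019) determine error exponents in terms of the smallest smoothness and $\liminf a_i/\log i$. They also identify when point evaluations are bounded. The case of our results with $p=\theta=2$ and monotone mixed smoothness is a statistical counterpart of that theory.

A selection cost of $\log d$ per active variable is familiar from sparse additive and interaction models in dimension $d$ (Raskutti et al., 2012; Dalalyan et al., 2014; Yang & Tokdar, 2015; Yuan & Zhou, 2016). Here that cost varies across infinitely many coordinates, and interactions of all orders are allowed. To our knowledge, the resulting exponents, including those for arbitrary designs, have not been determined before.

Our proofs borrow several tools. Selecting a coordinate by the digits of its position is Lemma 22 of Okumoto & Suzuki. We also use Stechkin's thresholding argument (see DeVore, 1998), Maurey's sampling argument (Pisier, 1981), and products with imaginary factors as in Salem & Zygmund (1947). The bound for linear estimators is a dimension argument of the kind used by Barron (1993).

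## 4 Definition of the dilated convolutional network

**Definition 4 (Networks with budget $N$).** Let $N\ge2$. A network in $\mathcal Q_N$ has $N$ channels and $N$ convolutional layers:
$$Z^{(0)}_{j,k}=x_k,\qquad Z^{(l)}_{j,k}=(1-\omega_{jl})Z^{(l-1)}_{j,k}+\omega_{jl}Z^{(l-1)}_{j,k+2^{l-1}} .$$
The weights $\omega_{jl}$ lie in $[0,1]$, and at most $N$ of them are nonzero. The vector $(Z^{(N)}_{j,1})_{j\le N}$ is fed to a ReLU network of depth $L=\lceil\log^3N\rceil$. That network has width at most $N$ and at most $N$ nonzero parameters, each bounded by $2^L$. Its output is clipped to $[-B_f,B_f]$.

This is a subclass of the model of Okumoto & Suzuki, with filters of width two that do not mix channels. The essential change is that the convolutional part is much deeper.

Our estimator $\hat f$ splits the sample into halves. It computes a least squares fit over each of $\mathcal Q_2,\dots,\mathcal Q_n$ on the first half, and selects the fit with the smallest squared error on the second. It uses $B_f$, but not $a$, $p$, $\theta$, the type of smoothness, or the design.

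## 5 Approximation errors, estimation errors and lower bounds

### 5.1 The exact exponent

**Definition 5 (Critical exponent).** Suppose that $a^\dagger>v_q$. For mixed smoothness, put
$$\frac1{w_2(r)}=\Big(r+\frac12-\frac1\theta\Big)_+,\qquad\frac1{w_\infty(r)}=\max\Big\{r,\frac12\Big\}+\frac12-\frac1\theta,$$
$$r_q^*(a)=\sup\big\{r\in(0,a^\dagger):\ (2^{-a_i}\beta_i^r)_i\in\ell^{w_q(r)}\big\},\qquad\sup\emptyset:=0 .$$
For anisotropic smoothness, put
$$c(a)=\liminf_{i\to\infty}\frac{a_i}{\log\beta_i},\qquad\mu_q=1-v_q\min\{p,1/\tilde a\}>0,\qquad r_q^*(a)=\min\{\tilde a,\ \mu_qc(a)\}.$$

**Theorem 6 (Upper bounds).** *Let $q\in\{2,\infty\}$, $a^\dagger>v_q$ and $0<r<r_q^*(a)$. Uniformly over $f^\circ\in\mathcal F([a])$ and $P\in\mathcal D_q$,*
$$\inf_{g\in\mathcal Q_N}\|g-f^\circ\|_P\lesssim N^{-r},\qquad\mathrm E\|\hat f-f^\circ\|_P^2\lesssim n^{-2r/(2r+1)}.$$
*For mixed smoothness, fix $r'>r$, $\underline a>\max\{r',v_q\}$ and $H<\infty$. The bounds are then also uniform over all sequences satisfying*
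$$\inf_ia_i\ge\underline a,\qquad\|(2^{-a_i}\beta_i^{r'})_i\|_{\ell^{w_q(r')}}\le H.\tag{1}$$

**Theorem 7 (Matching lower bounds).** *Let $q\in\{2,\infty\}$. For either type of smoothness and every sequence with $a^\dagger>v_q$,*
$$r_q([a])=r_q^*(a).$$
*If in addition $q=2$ and $a$ is nondecreasing, then $r_2(\{a\})=r_2^*(a)$, so no rearrangement is needed. If $a^\dagger=0$, then $r_q(\{a\})=0$.*

The proofs are in Appendices B and C. For bounded densities and $p\ge2$, the two theorems cover every positive sequence.

Under the growth assumptions of Okumoto & Suzuki, the summability condition holds for all $r$, and $c(a)=\infty$. Hence $r_q^*(a)=a^\dagger$. In particular, their density assumption can be dropped at no cost in the exponent whenever $a^\dagger>1/p$. We next describe what happens beyond their growth assumptions.

### 5.2 Slowly growing smoothness

For $\underline a,b,c>0$, let $\mathcal A_{\underline a,b,c}$ be the family of sequences with
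$$a_i\ge\max\{\underline a,\ c\log\beta_i\}\quad\text{and}\quad a_{(j)}\ge b\log j\qquad\text{for all }i,j .$$

**Corollary 8.** *Consider mixed smoothness with $\underline a>v_q$. The exponent $r_q(\mathcal A_{\underline a,b,c})$ equals*
$$\min\Big\{\underline a,\ c,\ \frac{c\,(b+1/\theta-1/2)}{b+c}\Big\}_+\qquad(q=2),$$
$$\min\Big\{\underline a,\ c,\ \frac{c\,(b+1/\theta-1/2)}{b+c},\ \frac{c\,(b+1/\theta-1)}{b}\Big\}_+\qquad(q=\infty),$$
*and $\hat f$ attains it.*

For $\theta=2$ and bounded densities, the full exponent $\underline a$ is retained if and only if
$$\frac1b+\frac1c\le\frac1{\underline a}.$$
Thus both growth assumptions can be weakened by a logarithm, and at that scale the two constants share one budget. For $\theta<2$, a polynomial rate needs no sparsity assumption at all. The sequence $a_i=\underline a+c\log\beta_i$ has $r_2^*(a)=\min\{\underline a,c,1/\theta-1/2\}$.

For anisotropic smoothness, the full exponent $\tilde a$ is retained if and only if $c(a)\ge\tilde a/\mu_q$. The factor $\mu_q$ arises because a distant coordinate can act strongly on a small region of the other coordinates. For example, if $p<2$ and $c(a)=\tilde a\ge1/p$, then $r_2^*(a)=\tilde a-(1/p-1/2)$. This is the exponent in the upper bound of Okumoto & Suzuki. It is improvable under their locality assumption, but it is exact at this scale.

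### 5.3 The density assumption

**Corollary 9.** *Consider mixed smoothness and any $p$. If $\theta=1$, then $r_\infty([a])=r_2([a])$ for every $a$ with $a^\dagger>1/p$. If $\theta>1$, there is a sequence with $a^\dagger>1/p$ such that $r_2([a])>0$ and $r_\infty([a])=0$.*

The designs responsible for this failure have uniform one dimensional marginals, and the lower bound holds even if the learner knows them. Many weak coordinates move together, so their effects add linearly instead of in mean square.

### 5.4 The need for long receptive fields and nonlinear estimation

An estimator is *linear* if it has the form $\sum_{j\le n}Y_jh_j(X_1,\dots,X_n;\cdot)$. Kernel ridge regression with a fixed kernel and penalty is an example.

**Proposition 10.** *Let $P=\lambda^\infty$, and consider either type of smoothness and any $a$. On $\mathcal F([a])$, every linear estimator has worst-case risk $\gtrsim\sup_{i\ge4n}2^{-2a_i}$. Every estimator whose output depends only on the first $R$ coordinates has worst-case risk $\gtrsim\sup_{i>R}2^{-2a_i}$.*

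Hence $a_i=\Omega(\log i)$ is necessary for a polynomial rate with linear estimators, and also with receptive fields of size polynomial in $n$. The latter include undilated CNNs of polynomial size and the logarithmic-depth networks of Okumoto & Suzuki. Their locality assumption is therefore the limit of their choice of depth, and deeper dilated networks go exponentially beyond it.

## 6 Conclusion

We determined the minimax exponent as a function of the smoothness sequence, for bounded-density and for arbitrary designs, and showed that one dilated CNN estimator attains it. We did not treat the range $0<a^\dagger\le v_q$ or subpolynomial factors. The estimator is a global least squares fit, and we make no claim about its computational cost.

---

# Appendix

## A Auxiliary lemmas

Summing a geometric series gives, for $k\ge1$,
$$K_k(z)=2\cos\big(\pi(3\cdot2^{k-1}-1)z\big)\frac{\sin(2^{k-1}\pi z)}{\sin\pi z}=2^k\cos\big(\pi(3\cdot2^{k-1}-1)z\big)\prod_{j=0}^{k-2}\cos(2^j\pi z).\tag{2}$$
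We call $2^{-|s|}K_s(\cdot-y)$ an *atom*. By (2), it is a product of $|s|$ univariate cosines with frequencies at most $2\pi2^{|s|}$. Also $K_s(0)=\|K_s\|_\infty=\|K_s\|_2^2=2^{|s|}$.

Let $G_s$ be the product grid with $2^{s_i+1}$ equally spaced points of the circle in each coordinate $i\in\operatorname{supp}s$. It has $2^{J_s}$ points, where $J_s=|s|+|\operatorname{supp}s|$. Averaging over $G_s$ integrates products of two members of $V_s$ exactly. Therefore
$$g=2^{-J_s}\sum_{y\in G_s}g(y)K_s(\cdot-y)\qquad(g\in V_s).\tag{3}$$
By (2), $|K_k(z)|\le\min\{2^k,1/\operatorname{dist}(z,\mathbb Z)\}$. Summing a harmonic series in each coordinate gives an absolute constant $C_0\ge2$ such that
$$\max\Big\{\|K_s\|_1,\ \sup_x2^{-J_s}\sum_{y\in G_s}|K_s(x-y)|\Big\}\le\Omega_s:=\prod_i(1+C_0s_i).\tag{4}$$
Note that $J_s+1\le\Omega_s$ and $2^{J_s}\le\Omega_s2^{|s|}$.

**Lemma 11 (Splitting a block).** *Every $g\in V_s$ is a sum of pieces $g_0,\dots,g_{J_s}\in V_s$. The piece $g_j$ is a combination of at most $2^j$ atoms with coefficients bounded by $2^{|s|}\|g\|_p$. For $q\in\{2,\infty\}$ and every $\nu\ge v_q$,*
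$$\|g_j\|_q\le\Omega_s^{2+\nu}\,2^{\nu(|s|-j)}\|g\|_p .$$

*Proof.* Give $G_s$ the uniform probability measure. By (4), the map $h\mapsto(K_s*h)|_{G_s}$ has norm at most $\Omega_s$ from $L^p$ to $L^p(G_s)$ for $p=1$ and $p=\infty$. By interpolation, the same holds for all $p$. Hence the $m$-th largest value of $|g|$ on $G_s$ is at most $\Omega_s(2^{J_s}/m)^{1/p}\|g\|_p$.

Let $g_j$ collect the terms of (3) whose ranks lie in $[2^j,2^{j+1})$. Its coefficients are bounded by $\|g\|_\infty\le2^{|s|}\|g\|_1$. By (4),
$$\|g_j\|_\infty\le\Omega_s^22^{(J_s-j)/p}\|g\|_p .$$
For $h\in V_s$ we have $\langle g_j,h\rangle=2^{-J_s}\sum g(y)h(y)$, with the sum over those ranks. Cauchy–Schwarz and exactness of the grid give
$$\|g_j\|_2\le\Omega_s2^{(J_s-j)(1/p-1/2)}\|g\|_p .$$
The claim follows from $j\le J_s$ and $2^{J_s}\le\Omega_s2^{|s|}$. ∎

**Lemma 12 (Realization by a network).** *Fix $A,r,\eta>0$ and let $N$ be sufficiently large. Let $g$ be a combination of at most $AN$ atoms with $|s|\le A\log N$ and coefficients bounded by $N^A$. Suppose that the coordinates used by these atoms satisfy $\sum\beta_i\le AN$. Then for every $N'\ge N^{1+\eta}$, some member of $\mathcal Q_{N'}$ is uniformly within $N^{-r}$ of the clipping of $g$ to $[-B_f,B_f]$.*

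*Proof.* Assign a channel $j$ to each coordinate $i$ that is used, and let $\omega_{jl}$ be the $l$-th binary digit of $i-1$. There are at most $\beta_i$ digits, and $Z^{(N')}_{j,1}=x_i$. All these channels fit within the budget.

We use two constructions from Elbrächter et al. (2021, Section III), both with bounded width and bounded weights. Multiplication on $[-1,1]^2$ can be approximated within $\delta$ in depth $O(\log(1/\delta))$. The function $\cos(\alpha z)$ on $[-1,1]$ can be approximated within $\delta$ in depth $O(\log^2(1/\delta)+\log(2+|\alpha|))$.

Take $\delta=N^{-A-r-2}$, and multiply the factors of each atom in turn, clipping intermediate values to $[-1,1]$. Each atom then has error at most $2|s|\delta$, depth $O(\log^2N)$ and $O(\log^3N)$ parameters. The total error is at most $N^{-r}$ and the total size is $O(N\log^3N)$. Padding the output to the prescribed depth takes $O(\log^3N')$ further parameters. ∎

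## B Proof of Theorem 6

Let $g_{s,j}$ be the pieces of $\delta_sf^\circ$ given by Lemma 11. For each $r<r_q^*(a)$, we construct a sum satisfying the hypotheses of Lemma 12 with budget $N^{1+o(1)}$ and error $O(N^{-r})$. Clipping does not increase the error. Since $r$ can be increased slightly and $\eta$ in Lemma 12 is arbitrary, this proves the approximation bound.

### B.1 Mixed smoothness

By Definition 5, condition (1) holds for some $r'>r$, $\underline a$ and $H$. It then holds throughout $[a]$ with $4^{r'}H$ in place of $H$. So it suffices to work under (1).

Put $w=w_q(r)$ and $\nu=\max\{r,v_q\}$. Define $u$ by $1/u=r+1/2$ if $q=2$, and by $1/u=\max\{r,1/2\}+1/2$ if $q=\infty$. Choose $\eta>0$ and $\nu'$ with $\nu+r\eta<\nu'<\underline a$. Assign to each piece a cost $\kappa$, a size $\rho$ and a score $z$:
$$\kappa_{s,j}=2^{j+\eta|s|}\prod_{i\in\operatorname{supp}s}2\beta_i,\qquad\rho_{s,j}=\Omega_s^{3+\nu}2^{\nu(|s|-j)}\|\delta_sf^\circ\|_p,\qquad z_{s,j}=\kappa_{s,j}^r\rho_{s,j}.$$
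Then $\Omega_s\|g_{s,j}\|_q\le\rho_{s,j}$ and $\|\delta_sf^\circ\|_p\le\rho_{s,j}$. Pieces with $\rho_{s,j}=0$ are ignored.

The cost dominates the number of atoms, the sum of the address lengths, and $2^{\eta|s|}$. Consequently, any sum of pieces with total cost $O(N)$ and coefficients bounded by $2^{|s|}$ satisfies the hypotheses of Lemma 12.

**Step 1: the scores are summable.** Since $\nu\ge r$, and since powers of $1+C_0s_i$ grow more slowly than any exponential,
$$\Big(\sum_jz_{s,j}^u\Big)^{1/u}\le W_s\,2^{\gamma(s)}\|\delta_sf^\circ\|_p,\qquad W_s:=\prod_{i\in\operatorname{supp}s}C\beta_i^r2^{-(a_i-\nu')s_i}.$$
If $w<\infty$, we sum a geometric series in each coordinate and use $w\ge w_q(r')$:
$$\sum_sW_s^w\le\prod_i\big(1+C'(\beta_i^r2^{-a_i})^w\big)\le\exp(C'H^w).$$
If $w=\infty$, the $i$-th factor of $W_s$ is at most $C2^{\nu'}H\beta_i^{r-r'}$. This is at most 1 beyond a fixed index, so $\sup_sW_s\lesssim1$. In both cases $1/u\le1/w+1/\theta$, and Hölder's inequality gives
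$$Z:=\sum_{s,j}z_{s,j}^u\lesssim1.$$

Suppressing the indices, put $\varphi=z\,(N/\kappa)^{r+1/2}$. Then
$$\rho^2=N^{-2r-1}\kappa\varphi^2,\qquad\kappa\varphi^u\le Nz^u.\tag{5}$$
The second relation is an equality when $q=2$. When $q=\infty$, it holds for $\kappa\le N$, because $u(r+1/2)\le1$.

**Step 2: bounded densities.** Keep the pieces with $\varphi\ge1$. By (5), their total cost is at most $NZ$. Use orthogonality between different $s$, and Cauchy–Schwarz over the at most $\Omega_s$ values of $j$. As $u\le2$, the squared $L^2$ error is at most
$$\sum_{\varphi<1}\rho^2\le N^{-2r-1}\sum\kappa\varphi^u\le ZN^{-2r}.$$

**Step 3: arbitrary designs.** Now $u\le1$, so $\sum\|g_{s,j}\|_\infty\le\sum z\le Z^{1/u}$. Discarding all pieces with $\kappa>N$ causes a uniform error of at most $Z^{1/u}N^{-r}$, and leaves finitely many pieces.

Keep each remaining piece independently with probability $\min\{1,\varphi\}$, and divide each kept piece by that probability. The resulting sum is unbiased at every point. Its expected cost is at most $\sum\kappa\varphi^u\le NZ$. Its variance at any point is at most
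$$\sum_{\varphi<1}\rho^2/\varphi=N^{-2r-1}\sum_{\varphi<1}\kappa\varphi\le ZN^{-2r}.$$
Integrate against $P$ and apply Markov's inequality twice. Some realization has cost at most $3NZ$ and squared sampling error at most $3ZN^{-2r}$. The coefficients of a rescaled piece are at most $2^{|s|}\rho/\varphi=2^{|s|}\kappa^{1/2}N^{-r-1/2}\le2^{|s|}$, as required.

### B.2 Anisotropic smoothness

Let $\chi(t)=\sum_i\log(1+C_0t/a_i)$. Since $\sum_i1/a_i<\infty$, dominated convergence gives $\chi(t)=o(t)$. There are at most $2^{\chi(t)}$ indices $s$ with $\gamma(s)\le t$. Each satisfies $\Omega_s\le2^{\chi(t)}$ and $|s|\le t/\tilde a$.

Summing the bounds of Lemma 11 with $\nu=v_q$ gives
$$\|\delta_sf^\circ\|_q\le\Omega_s^{3+v_q}2^{-(1-v_q/\tilde a)\gamma(s)}.$$
If $q=2$ and $p<2$, we can also interpolate with $\|\delta_sf^\circ\|_\infty\le B_f\Omega_s$ to obtain
$$\|\delta_sf^\circ\|_2\le(B_f\Omega_s)^{1-p/2}2^{-p\gamma(s)/2},\qquad\text{where }p/2=1-pv_2 .$$
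In all cases, therefore,
$$\sum_{\gamma(s)>T}\|\delta_sf^\circ\|_q\le2^{-\mu_qT+o(T)}.$$

Choose $0<c'<c(a)$ with $\mu_qc'>r$, so that $\beta_i\lesssim2^{a_i/c'}$. Put $T=c'\log N$, and keep the pieces with $\gamma(s)\le T$ and $2^j\le N$. By Lemma 11 with $\nu=\tilde a$, each of the $2^{o(T)}$ discarded pieces with $\gamma(s)\le T$ has $L^q$ norm at most $2^{o(T)}N^{-\tilde a}$. The total error is at most
$$N^{-\min\{\tilde a,\,\mu_qc'\}+o(1)}\lesssim N^{-r}.$$

We have used at most $N^{1+o(1)}$ atoms, all with $|s|\le T/\tilde a$. They involve only coordinates with $a_i\le T$. There are at most $T/\tilde a$ such coordinates, each of address length $O(N)$. All these estimates are uniform over $[a]$.

### B.3 Estimation error

The nonzero parameters of a network in $\mathcal Q_N$ can be placed in at most $(LN)^{O(N)}$ ways. The convolutional layers take convex combinations, so perturbing their weights changes each channel by at most the sum of the perturbations. Telescoping through the ReLU layers shows that the map from parameters to functions is $(N2^L)^{O(L)}$-Lipschitz in the supremum norms. The uniform covering numbers therefore satisfy
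$$\log\mathcal N(\mathcal Q_N,1/n)\lesssim N\log^6n\qquad(2\le N\le n).$$

We use the following oracle inequality (Schmidt-Hieber, 2020, Lemma 4, whose proof does not depend on the input space). If $f^\circ$ and all members of $\mathcal G$ are bounded by $B_f$, then a least squares estimator $\hat g$ over $\mathcal G$ satisfies
$$\mathrm E\|\hat g-f^\circ\|_P^2\le C_{B_f,\sigma}\Big(\inf_{g\in\mathcal G}\|g-f^\circ\|_P^2+\frac{1+\log\mathcal N(\mathcal G,1/n)}n\Big).$$
Apply it to $\mathcal Q_N$ on the first half of the sample, and then conditionally to the $n-1$ fitted functions on the second half. For $r_1$ slightly larger than $r$, this gives
$$\mathrm E\|\hat f-f^\circ\|_P^2\lesssim\min_{2\le N\le n}\Big(N^{-2r_1}+\frac{N\log^6n}n\Big)\lesssim n^{-2r/(2r+1)}.\qquad∎$$

## C Proof of Theorem 7

Fix a family $\mathcal A$, and suppose that
$$R_{n,q}(\mathcal A)=O(n^{-2r'/(2r'+1)})\quad\text{for some }r'>0.\tag{6}$$
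By Theorem 6, it remains to show that $r'\le r_q^*(a)$ for the families in Theorem 7. All test functions below are trigonometric polynomials. They are tacitly multiplied by a small constant depending only on $B_f$.

### C.1 Three testing lemmas

**Lemma 13.** *Assume (6), and let $0<\epsilon\le1$ and $P\in\mathcal D_q$. Suppose that $\mathcal F(\mathcal A)$ contains $M\ge2$ functions whose pairwise $L^2(P)$ distances lie in $[\epsilon/C,C\epsilon]$. Then $\epsilon\lesssim(\log M)^{-r'}$, with a constant independent of $\epsilon$, $M$ and $P$.*

*Proof.* The class is closed under multiplication by scalars in $[0,1]$. The Kullback–Leibler divergence between the samples under $f$ and $g$ is $n\|f-g\|_P^2/(2\sigma^2)$. Shrink the functions, if necessary, until all these divergences are at most $(\ln M)/16$. Fano's inequality, or Pinsker's when $M=2$, then gives
$$R_{n,q}(\mathcal A)\gtrsim\min\{\epsilon^2,(\log M)/n\}.$$
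Take $n=\lceil\epsilon^{-2}\log M\rceil$ and compare with (6). ∎

We also use the Gilbert–Varshamov argument. Among words of length $m$ over $Q\ge2$ letters, a Hamming ball of radius $m/8$ has at most $2^{0.55m}Q^{m/8}\le Q^{3m/4}$ elements. Hence any set $E$ of words has a subset of size at least $|E|Q^{-3m/4}$ whose pairwise distances exceed $m/8$.

**Lemma 14 (Cost of resolution).** *Under (6), $r'\le a^\dagger$ for every $a\in\mathcal A$.*

*Proof.* Let $|s|\ge3$, and let $(\psi_l)$ be an orthonormal basis of $V_s$. Then $\sum_l\psi_l^2\equiv2^{|s|}$. For random signs $\varepsilon_l$, put $g_\varepsilon=2^{-|s|/2}\sum_l\varepsilon_l\psi_l$. Hoeffding's inequality and a union bound show that $\max_{G_s}|g_\varepsilon|\lesssim\sqrt{|s|}$ for at least half of the sign vectors. For these vectors, (3) and (4) give $\|g_\varepsilon\|_\infty\lesssim\Omega_s^2$.

Choose a separated subset of them, and apply Lemma 13 to the functions $2^{-\gamma(s)}\Omega_s^{-2}g_\varepsilon$ with $P=\lambda^\infty$. Since $\log M\gtrsim2^{|s|}$, we obtain
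$$2^{-\gamma(s)}\Omega_s^{-2}\lesssim2^{-r'|s|}.$$
For mixed smoothness, let $s$ be supported on one coordinate $i$ and let $s_i\to\infty$. This gives $r'\le a_i$. For anisotropic smoothness, take $s_j=\lfloor t/a_j\rfloor$ for $j\le d$ and $s_j=0$ otherwise. Letting $t\to\infty$ gives
$$r'\le\tilde a_d:=\Big(\sum_{j\le d}1/a_j\Big)^{-1}.$$
Now let $d\to\infty$. ∎

This already proves the assertion for $a^\dagger=0$.

The next lemma tests many coordinates at once. An additive function of them could violate the bound $B_f$, so we use a bounded product with the same first-order terms. Put $\tau=1/\theta-1/2$.

**Lemma 15 (Cost of selection).** *Consider mixed smoothness and assume (6). Let $I$ be a set of $D$ positions, and let $1\le m\le D$. Suppose that for each $m$-element set $S\subset I$, some sequence in $\mathcal A$ is at most $t$ on $S$. Then*
$$\min\{1,2^{-t}m^{-\tau}\}\lesssim\big(m\log(2D/m)\big)^{-r'}.$$

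*Proof.* Take $m$ disjoint groups of $\lfloor D/m\rfloor$ positions in $I$. A word specifies a position $i_j$ and a sign $\varepsilon_j$ in each group. Choose $M\ge2$ words with pairwise distances exceeding $m/8$ and $\log M\gtrsim m\log(2D/m)$. With $h=\min\{m^{-1/2},2^{-t}m^{-1/\theta}\}$, associate to each word the function
$$f(x)=\operatorname{Im}\prod_{j=1}^m\big(1+\mathrm i\,h\,\varepsilon_j\cos2\pi x_{i_j}\big).$$

First, $\|f\|_\infty\le(1+h^2)^{m/2}\le\sqrt e$. Second, expanding the product gives one term for each subset $S$ of the chosen positions with $|S|$ odd. This term lies in $V_{\mathbf 1_S}$ and is bounded by $h^{|S|}$. For a suitable sequence in $\mathcal A$, the smoothness norm of $f$ is therefore at most
$$\big(1+(2^th)^\theta\big)^{m/\theta}\le e .$$
For $\theta=\infty$ it is at most 1, since $2^th\le1$.

Finally, $\|f\|_2^2\le(1+h^2/2)^m-1\le mh^2$. The first-order terms alone contribute at least $mh^2/8$ to each squared pairwise distance. Apply Lemma 13 with $\epsilon=h\sqrt m$ and $P=\lambda^\infty$. ∎

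### C.2 Mixed smoothness

Define the windows $I_k=\{i:2^k\le\beta_i<2^{k+1}\}$ for $k\ge0$. With $y=2^{2^k}$,
$$I_k=[y/2,\,y^2/2)\cap\mathbb N,\qquad|I_k|=y(y-1)/2,\qquad|I_{k+1}|=y(y+1)|I_k|.\tag{7}$$
Every permutation of $I_k\cup I_{k+1}$ is allowed in Definition 2. Fix $0<r<r'$. We claim that
$$\|(2^{-a_i})_{i\in I_k}\|_{\ell^{w_q(r)}}\lesssim2^{-kr'}\quad\text{for all large }k.\tag{8}$$
Since $\beta_i<2^{k+1}$ on $I_k$, summing over $k$ then gives $(2^{-a_i}\beta_i^r)_i\in\ell^{w_q(r)}$. By Lemma 14, $r<a^\dagger$. Hence $r\le r_q^*(a)$, and letting $r\uparrow r'$ finishes the proof.

**The index $w_2(r)$.** This part applies to both design families. Let $t_{k,m}$ be the $m$-th smallest value of $a$ on $I_k$. If $\mathcal A=[a]$, Lemma 15 applies with $t=t_{k,m}$ and $I=I_k$. If $a$ is nondecreasing and $\mathcal A=\{a\}$, it applies with $I=\{1,\dots,\min I_k+m-1\}$.

In both cases $\log(2D)\ge2^k$. Since $\log(2D)\le\log(2D/m)\log(2m)$,
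$$m\log(2D/m)\ge2^km/\log(2m)\ge2^k.$$
For large $k$, the minimum in Lemma 15 is therefore less than 1, and
$$2^{-t_{k,m}}\lesssim2^{-kr'}m^{\tau-r'}\log^{r'}(2m).$$
If $r\le\tau$, then $w_2(r)=\infty$, and the case $m=1$ gives (8). Otherwise $w_2(r)=1/(r-\tau)$. Then $(r'-\tau)w_2(r)>1$, and summing over $m$ gives (8).

**Arbitrary designs.** We have $w_\infty(r)=\min\{w_2(r),\theta'\}$, where $\theta'$ is conjugate to $\theta$. It remains to bound $A_k=\|(2^{-a_i})_{i\in I_k}\|_{\ell^{\theta'}}$. By duality, there are $h_i\ge0$ with
$$\|(2^{a_i}h_i)_{i\in I_k}\|_{\ell^\theta}\le1,\qquad\sum_{i\in I_k}h_i=\epsilon:=\min\{1,A_k\}.$$
By (7), $I_{k+1}$ contains $M=2^{2^k}$ disjoint sets $S_1,\dots,S_M$ of size $|I_k|$. Let $\Pi_j$ be an involution that exchanges $I_k$ with $S_j$ and fixes all other positions. Then
$$f_j(x)=\sum_{i\in I_k}h_i\cos2\pi x_{\Pi_j(i)}\in\mathcal F([a]).$$
Choose the design in which all coordinates in $S_j$ equal one variable $U_j$, and in which the $U_j$ and the remaining coordinates are independent and uniform. Then $f_j(X)=\epsilon\cos2\pi U_j$, so all pairwise distances equal $\epsilon$. Lemma 13 gives $A_k\lesssim2^{-kr'}$ for large $k$, which completes the proof of (8).

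### C.3 Anisotropic smoothness

Lemma 14 gives $r'\le\tilde a$. If $a$ is nondecreasing, then $a_i\ge\tilde a\,i$, so $c(a)=\infty$ and we are done. It remains to show that $r'\le\mu_qc(a)$ when $\mathcal A=[a]$.

Fix $d$, and put $\mu^{(d)}=1-v_q\min\{p,1/\tilde a_d\}$. Take $i\in I_k$ with $\min I_k>d$, and let $t=a_i$. Note that $t\to\infty$ as $i\to\infty$. We construct a function $\phi$ of $x_1,\dots,x_d$, lying in one space $V_s$ with $\gamma(s)\le t$, such that
$$\|\phi\|_\infty=\phi(0)\le1,\qquad\|\phi\|_p\le2^{-t},\qquad\|\phi\|_q=2^{-\mu^{(d)}t+o(t)}.\tag{9}$$

If $v_q=0$, take the constant $\phi=2^{-t}$. Otherwise, let $s_j=\lfloor\min\{1,p\tilde a_d\}\,t/a_j\rfloor$ for $j\le d$, and $s_j=0$ for $j>d$. Then
$$0\le t\min\{p,1/\tilde a_d\}-|s|\le d .$$
Put
$$\phi=2^{-t+|s|/p}\,\Omega_s^{-1}\,2^{-|s|}K_s .$$
The first claim of (9) follows from $|s|\le pt$. The second follows from $\|2^{-|s|}K_s\|_p\le(2^{-|s|}\Omega_s)^{1/p}$. The third follows from $\|\phi\|_q=2^{-t+v_q|s|}/\Omega_s$ and $\Omega_s=O(t^d)$.

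For each $i'\in I_k$, the function $\phi(x)\cos2\pi x_{i'}$ belongs to the class of the sequence obtained by transposing $i$ and $i'$. If $q=2$, take $P=\lambda^\infty$. If $q=\infty$, fix $x_1=\dots=x_d=0$ and let the other coordinates be independent and uniform. In both cases, all pairwise distances equal $\|\phi\|_q$.

Since $\log|I_k|\asymp\beta_i$, Lemma 13 gives
$$r'\log\beta_i\le(\mu^{(d)}+o(1))\,a_i\qquad(i\to\infty).$$
Thus $r'\le\mu^{(d)}c(a)$. Finally, $\mu^{(d)}\to\mu_q$ as $d\to\infty$. ∎

## D Proofs of Corollaries 8 and 9 and Proposition 10

**Proof of Corollary 8.** The displayed exponent is the supremum of those $r\in(0,\underline a)$ for which
$$1/w_q(r)<b\,(1-r/c).\tag{10}$$
Let $r$ satisfy (10), so that $r<c$. For every sequence in the family, $2^{-a_i}\beta_i^r\le2^{-(1-r/c)a_i}$. After sorting, the right-hand side is at most $j^{-b(1-r/c)}$, which lies in $\ell^{w_q(r)}$. The uniform part of Theorem 6 shows that $\hat f$ attains the exponent.

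Conversely, the family contains a sequence with $a_1=\underline a$, so Lemma 14 bounds the exponent by $\underline a$. Next, define a sequence by $a_i=ck+C$ on $\min\{|I_k|,\lfloor2^{kc/b}\rfloor\}$ positions of each $I_k$, and $a_i=i+C$ elsewhere. For large $C$, it satisfies
$$a_i\ge\max\{\underline a,\ c\log(4\beta_i)\},\qquad\#\{i:a_i\le t\}\le2^{t/b}\quad(t>0).$$
Hence $[a]\subset\mathcal A_{\underline a,b,c}$. If $(2^{-a_i}\beta_i^r)_i\in\ell^w$, then $2^{k(r-c)}2^{kc/(bw)}$ is bounded in $k$, which forces $1/w\le b(1-r/c)$. Theorem 7 completes the proof. ∎

**Proof of Corollary 9.** For $\theta=1$, both $1/w_2(r)$ and $1/w_\infty(r)$ equal $(r-1/2)_+$. For $\theta>1$, take $\underline a=2$, $c=1$ and $b=1-1/\theta$, and use the sequence constructed in the preceding proof. Corollary 8 gives $r_2([a])\ge1/(2b+2)>0$. On the other hand, $1/w_\infty(r)\ge b>b(1-r)$ for every $r>0$. So the summability condition always fails, and $r_\infty([a])=0$. ∎

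**Proof of Proposition 10.** Let $i\ge4n$ lie in $I_k$. By (7), $|I_k|\ge i/2\ge2n$. The class contains the orthogonal functions
$$\min\{1,B_f\}\,2^{-a_i}\cos2\pi x_{i'}\qquad(i'\in I_k),$$
which have a common norm $\epsilon\asymp2^{-a_i}$. Given the inputs, a linear estimator takes values in a fixed subspace of dimension at most $n$. The squared norms of the projections of these functions onto that subspace sum to at most $n\epsilon^2$. Their average risk is therefore at least $\epsilon^2/2$.

For the second claim, note that $\cos2\pi x_i$ with $i>R$ is orthogonal to every function of $x_1,\dots,x_R$. ∎
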